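# A Tangent Law for Learning-Augmented Algorithms: Feasible Profiles and a Zero–One Law for Brittleness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A performance profile prescribes the competitive ratio of a learning-augmented algorithm at every level of prediction error. Profiles were introduced to counter *brittleness*, the collapse of Pareto-optimal algorithms under arbitrarily small errors. Both notions have so far been studied one problem at a time. We characterize them, for asymptotic competitive ratios, in every problem that can be restarted at bounded cost. This class includes metrical task systems, paging and $k$-server on finite spaces, with any number of error measures.

The key result is a *tangent law*: every tangent to the performance curve of any algorithm is a linear guarantee that some algorithm achieves on all inputs. Conversely, every profile whose tangents are all achievable is feasible. It follows that brittleness obeys a zero–one law, decided by a single derivative, and that randomization always removes it. Feasibility of step profiles is decidable for deterministic algorithms in finite-state problems. We also determine all deterministic profiles for task systems and $k$-server with predicted schedules.

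## 1 Introduction

A learning-augmented online algorithm receives predictions of unknown quality along with its input [20, 22]. It is usually judged by its ratio under correct predictions (*consistency*), its ratio under arbitrary predictions (*robustness*), and the way it passes from one to the other (*smoothness*). All three are features of one object: the curve that gives the competitive ratio as a function of the error.

Angelopoulos, Dürr, Elenter and Lefki [1] showed that optimizing the two ends of this curve can ruin the rest of it. In one-way trading, every Pareto-optimal algorithm is *brittle*: an arbitrarily small error drives its ratio all the way to its robustness. They proposed that the user specify the whole curve, as a *profile*. They then showed how to decide which step profiles are feasible for one-way trading, and suggested that the framework should apply much more widely.

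This raises two general questions. Given an online problem, which profiles are feasible? And what makes a problem brittle? One might expect the answers to depend on the fine structure of the problem, since a profile imposes infinitely many constraints on an algorithm that does not know the final error. We show that, for a broad class of problems, the answers depend only on the problem's *linear* guarantees.

### 1.1 Contribution

We study *restartable* problems. Informally, these are problems in which the optimum and the error add up over consecutive parts of the input, and an algorithm can start afresh at bounded cost. Write $x=\eta/\mathrm{OPT}$ for the relative error. Call the line $a+bx$ *attainable* if some algorithm pays at most $a\,\mathrm{OPT}+b\,\eta+O(1)$ on every input. Let $\alpha(b)$ be the least attainable intercept for slope $b$.

Our first result is the **tangent law** (Theorem 3.1). If the curve of some algorithm has height $y$ and slope $b$ at one error level $x$, then another algorithm pays at most $(y-bx)\mathrm{OPT}+b\eta+O(1)$ at every error level.

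Our main result is that this is the only obstruction. **A profile is feasible if and only if it lies above a profile all of whose tangents are attainable** (Theorem 3.2). This holds for deterministic and for randomized algorithms, for profiles of any shape, and for any number of error measures. For a step profile with $l$ intervals, a piecewise linear witness with at most $4l$ pieces suffices (Theorem 4.2). Deterministic feasibility is therefore decidable in finite-state problems.

In Section 5 we derive a **zero–one law for brittleness** (Theorem 5.1). Either every Pareto-optimal algorithm degrades all the way to its robustness under vanishing error, or some Pareto-optimal algorithm loses nothing in the limit. The first case occurs exactly when $\alpha$ is flat to first order at zero. We also show that one algorithm is optimal at all error levels if and only if $\alpha$ is convex (Theorem 5.2). This is always so for randomized algorithms.

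Section 6 solves problems on both sides of the dichotomy. Deterministic $k$-server and metrical task systems with predicted schedules are brittle on every finite metric, and we list all their minimal feasible profiles. Repeated one-max search, in contrast, has a single optimal deterministic curve.

In terms of techniques, the characterization is modeled on Blackwell's approachability theory [9], in particular on the theorem of Hou [17] and Spinat [24] for non-convex sets. Its connection with differential games is developed in [4]. Our algorithm adapts the extremal shift method of Krasovskii and Subbotin [18], and our tangents are the superdifferentials of viscosity theory [14]. These results do not apply directly. Online problems carry state, their optimum is not a sum of stage payoffs, and robustness requires losses that are negligible against $\mathrm{OPT}$ even when the error and the input length are far larger.

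**Related work.** Following [1], brittleness and its tradeoffs were studied for line search, one-max search and ski rental [6, 7, 19], and for coordination mechanisms [12]. Skachkov et al. [23] obtain optimal consistency and robustness for randomized paging, with smoothness optimal up to a constant factor. Tradeoffs for $k$-server with predicted configurations appear in [27]. These works treat specific problems, often with strict ratios, whereas our guarantees allow lower-order terms.

Linear guarantees are a standard way to state results [3, 8]. The usual route from them to nonlinear guarantees is to combine algorithms [2, 10, 16]. Closest to our work, Antoniadis et al. [3] use the randomized combiner of Blum and Burch [10] to approach the lower envelope of a family of linear guarantees for power management. This anticipates the randomized upper bound in Theorem 5.2. Deterministic combiners lose constant factors, and so do not identify the feasible profiles in general. We know of no earlier characterization of feasibility or brittleness for a general class of online problems.

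## 2 Preliminaries

We model an online problem as a request–answer game [5]. An input $\sigma$ is a finite sequence of requests, each of which may carry predictions. Each request is answered from a finite nonempty set, and the total cost is nonnegative.

We fix one of two classes of algorithms: deterministic, or randomized against an oblivious adversary. All definitions refer to the chosen class, and $A(\sigma)$ denotes the (expected) cost of $A$. An algorithm assigns an answer, or a distribution over answers, to every history. By Tychonoff's theorem the class is compact, and each map $A\mapsto A(\sigma)$ is continuous.

Every input has an optimal cost $\mathrm{OPT}(\sigma)\ge0$ and an error vector $\eta(\sigma)\in\mathbb R_+^d$. The coordinates may describe different predictors, or separate overestimates from underestimates. In the general theory, $\mathrm{OPT}$ may be any nonnegative benchmark. We write $z(\sigma)=(\mathrm{OPT}(\sigma),\eta(\sigma))$. The $\ell_1$ norm is $|\cdot|$, the Euclidean norm is $\|\cdot\|$, and $\mathbf 1$ is the all-ones vector. Inequalities and limits of vectors are coordinatewise.

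**Definition 2.1.** A problem is *composable* if there are a constant $D\ge1$ and an operation $\oplus$ on inputs such that:

- **(C1)** $|z(\sigma\oplus\tau)-z(\sigma)-z(\tau)|\le D$ for all $\sigma,\tau$.
- **(C2)** For every algorithm $A$ and input $\sigma$, some algorithm $A'$ satisfies $A(\sigma\oplus\tau)\ge A(\sigma)+A'(\tau)-D$ for all $\tau$.

It is *restartable* if, in addition, every request sequence is an input, $\oplus$ is concatenation, and:

- **(R1)** $|z(\rho)|\le D$ for every single request $\rho$.
- **(R2)** Suppose that a rule cuts the input into blocks $\tau_1,\tau_2,\dots$ and selects an algorithm $A_j$ at the start of block $j$, using only the requests seen so far. Then some algorithm has cost at most $\sum_j(A_j(\tau_j)+D)$ on every nonempty input.

Metrical task systems with bounded tasks and $k$-server on a finite metric are restartable. Indeed, changing the initial state changes the cost of any schedule by at most the diameter of the state space. The same argument covers paging and list update on a fixed set of items. Suitable errors include the excess cost of a predicted schedule, and sums of bounded losses that each depend on a bounded window of requests. Problems closed under disjoint union, such as online vertex cover with additive errors, are composable.

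The *robustness* $r(A)$ is the infimum of all $r$ for which $A(\sigma)-r\,\mathrm{OPT}(\sigma)$ is bounded above. The *consistency* $c(A)$ is the infimum of all $c$ such that, for every constant $E$, the difference $A(\sigma)-c\,\mathrm{OPT}(\sigma)$ is bounded above on inputs with $|\eta(\sigma)|\le E$. Thus additive constants are ignored in both the cost and the error.

We assume throughout that $r^*=\inf_A r(A)$ is finite, and that there are error-free inputs with arbitrarily large $\mathrm{OPT}$.

**Definition 2.2.** The *performance curve* of $A$ is
$$R_A(x)=\sup\ \limsup_{n\to\infty}\frac{A(\sigma_n)}{\mathrm{OPT}(\sigma_n)},\qquad x\in\mathbb R_+^d .$$
The supremum is over all sequences of inputs with $\mathrm{OPT}(\sigma_n)\to\infty$ and $\limsup_n\eta(\sigma_n)/\mathrm{OPT}(\sigma_n)\le x$.

The curve is nondecreasing and at most $r(A)$. A diagonal argument shows that the supremum is attained and that $R_A$ is upper semicontinuous. If $r(A)<\infty$, then $c(A)\le R_A(0)$. This inequality can be strict, because $R_A(0)$ also accounts for errors that are unbounded but negligible against $\mathrm{OPT}$.

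## 3 Performance Profiles and the Tangent Law

**Definition 3.1.** A *profile* is a bounded, nondecreasing, upper semicontinuous function $F:\mathbb R_+^d\to\mathbb R_+$. An algorithm *respects* $F$ if $R_A\le F$ and $r(A)\le\sup F$. The profile is *feasible* if some algorithm respects it.

For $d=1$, respecting $F$ means that for every $\epsilon>0$,
$$A(\sigma)\le\big(F(\eta/\mathrm{OPT}+\epsilon)+\epsilon\big)\,\mathrm{OPT}+O_\epsilon(1),$$
where the first term is zero if $\mathrm{OPT}=0$.

**Definition 3.2.** A *line* is a function $\ell(x)=a+b\cdot x$ with $b\in\mathbb R_+^d$. It is *attainable* if, for some algorithm $A$, the *excess*
$$e_\ell(A,\sigma)=A(\sigma)-a\,\mathrm{OPT}(\sigma)-b\cdot\eta(\sigma)$$
is bounded above.

**Lemma 3.1** (Appendix A). *In a composable problem, let $\ell(x)=a+b\cdot x$ be a line and let $C_\ell=D(1+|a|+|b|)$.*

1. *If $\ell$ is attainable, some algorithm $A_\ell$ has excess at most $C_\ell$ on every input.*
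2. *If $\ell$ is not attainable, there are $\gamma,N>0$ such that for every $A$ and $\sigma$, some input $\sigma'$ satisfies $|z(\sigma')-z(\sigma)|\le N$ and $e_\ell(A,\sigma')\ge e_\ell(A,\sigma)+\gamma$.*

*Moreover, the set of attainable lines is closed.*

We may therefore define
$$\alpha(b)=\min\{a:\ a+b\cdot x\text{ is attainable}\}.$$
This function is nonincreasing and lower semicontinuous, and $\alpha(0)=r^*$. Error-free inputs show that $\alpha\ge0$. We write $A_*$ for the algorithm that Lemma 3.1 associates with the constant line $r^*$.

**Definition 3.3.** An affine function $\ell$ is a *tangent* of $G$ at $x$ if $\ell(x)=G(x)$ and
$$G(u)\le\ell(u)+o(|u-x|)\qquad\text{as }u\to x\text{ in }\mathbb R_+^d .$$
A profile is *safe* if all its tangents are attainable.

Tangents of a nondecreasing function have nonnegative slopes, so they are lines. At an interior point of differentiability we recover the usual tangent. A concave corner has a fan of tangents, and a convex corner has none. For smooth $G$, safety is the differential inequality $G-x\cdot\nabla G\ge\alpha(\nabla G)$.

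**Theorem 3.1** (Tangent law; Appendix A). *In a composable problem, every tangent of the performance curve of every algorithm is attainable.*

The idea is as follows. Take a long input on which the algorithm is close to its curve. If the tangent there were unattainable, the adversary could extend the input slightly and push the algorithm above the tangent by a first-order amount. The algorithm would then lie above its own curve.

**Theorem 3.2** (Main theorem). *In a restartable problem, a profile $F$ is feasible if and only if there is a safe profile $G\le F$.*

Necessity follows from Theorem 3.1 by taking $G=R_A$. Sufficiency is Theorem 4.1 below. For concave profiles the condition becomes a single family of inequalities.

**Corollary 3.1** (Appendix A). *In a restartable problem, every feasible profile $F$ satisfies*
$$\alpha(b)\le\sup_{x\ge0}\big(F(x)-b\cdot x\big)\qquad\text{for all }b\ge0. \tag{3.1}$$
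*A concave profile is feasible if and only if it satisfies (3.1).*

For general profiles, (3.1) is not sufficient (Remark 6.1).

## 4 Profile-Based Algorithms

We now construct an algorithm that respects a given safe profile $G$. It works in blocks of growing size, and in each block it runs the algorithm of one line.

> **Algorithm 1: TANGENT**
>
> **Input:** a safe profile $G$. Set $V_1=1$ and $H_1=0\in\mathbb R^d$.
>
> For $j=1,2,\dots$:
>
> 1. Choose $u_j\in\mathbb R_+^d$ maximizing $V_jG(u)-j^{-3/2}\|V_ju-H_j\|^2$.
> 2. Set $b_j=2j^{-3/2}(V_ju_j-H_j)$, $\ a_j=G(u_j)-b_j\cdot u_j$, and $\ell_j(x)=a_j+b_j\cdot x$.
> 3. If $|H_j|\le j^{1/8}V_j$, the block is *regular*. Run a fresh copy of $A_{\ell_j}$ until the block $\tau_j$ satisfies $|z(\tau_j)|\ge j$. Set $h_j=\eta(\tau_j)+j^{-1/16}|\eta(\tau_j)|\mathbf 1$.
> 4. Otherwise the block is *saturated*. Run a fresh copy of $A_*$ until $\mathrm{OPT}(\tau_j)\ge j$. Set $h_j=0$.
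> 5. Set $v_j=\mathrm{OPT}(\tau_j)$, $\ V_{j+1}=V_j+v_j$, and $H_{j+1}=H_j+h_j$.

**Theorem 4.1** (Appendix B). *In a restartable problem, TANGENT respects $G$.*

We give some intuition. The counters $V$ and $H$ track the optimum and the error, so the profile allows a cost of $V\,G(H/V)$. If $G$ is smooth, the gradient of this allowance is $(a,b)$, where $a+b\cdot x$ is the tangent at $H/V$. The algorithm of that tangent therefore spends no faster than the allowance grows. The quadratic penalty supplies a nearby tangent when $G$ is not smooth.

Saturated blocks protect robustness. Without them, error alone could force unboundedly many restarts. The small inflation in step 3 ensures that all coordinates of $H/V$ are large whenever a block is saturated. The tangent is then almost flat, so $A_*$ almost obeys it.

We next consider the decision problem of [1]. Let $d=1$. A *step profile* takes the values $t_1\le\dots\le t_l$ on the intervals $[q_i,q_{i+1})$, where $0=q_1<\dots<q_{l+1}=\infty$.

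**Theorem 4.2** (Appendix B). *In a restartable problem, a step profile with $l$ intervals is feasible if and only if it lies above a safe, continuous, piecewise linear profile with at most $4l$ pieces.*

Call a problem *finite-state* if it is given by a finite automaton that reads request–answer pairs. Each transition carries three rational weights, whose sums equal the cost, $\mathrm{OPT}$ and $\eta$ up to an additive constant. An example is a task system with rational distances, finitely many rational tasks, and a predicted schedule. The automaton stores the states of the algorithm and the predictor, and the work function minus its minimum.

**Corollary 4.1** (Appendix B). *Given a restartable finite-state problem and a rational step profile, it is decidable whether some deterministic algorithm respects the profile.*

For comparison, games whose objectives are general Boolean combinations of mean-payoff constraints are undecidable [26].

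## 5 Brittleness of Pareto-Optimal Algorithms

Throughout this section the problem is restartable. Let $c^*=\inf_b\alpha(b)$.

**Lemma 5.1** (Appendix C). *Every algorithm has $c(A)\ge c^*$. Some algorithm has both $c(A)=c^*$ and $r(A)=r^*$.*

The Pareto front is thus the single point $(c^*,r^*)$, and all tradeoffs concern the rest of the curve. In analogy with [1], we call a problem with $c^*<r^*$ *brittle* if every Pareto-optimal algorithm has $R_A(0)=r^*$. This notion depends only on $|\eta|$, so we may take $d=1$. Define
$$\kappa=\liminf_{b\downarrow0}\frac{r^*-\alpha(b)}{b}\in[0,\infty].$$

**Theorem 5.1** (Zero–one law; Appendix C). *Suppose that $d=1$ and $c^*<r^*$.*

1. *Every algorithm of robustness $r^*$ has $R_A(x)=r^*$ for all $x\ge\kappa$. In particular, if $\kappa=0$, the problem is brittle.*
2. *If $\kappa>0$, some Pareto-optimal algorithm has $R_A(x)\to c^*$ as $x\to0$.*
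3. *For every $r>r^*$, some algorithm of robustness at most $r$ has $R_A(x)\to c^*$ as $x\to0$.*

So no restartable problem forces a partial jump. The total collapse discovered in [1] is the only way in which continuity at zero can be incompatible with Pareto-optimality. Any sacrifice in robustness, however small, removes it.

We can also say exactly when there is no tradeoff at all. For any $d$, let
$$L(x)=\inf_{b\ge0}\big(\alpha(b)+b\cdot x\big).$$

**Theorem 5.2** (Appendix C). *For every $x$ we have $\inf_AR_A(x)=L(x)$. The profile $L$ is feasible if and only if $\alpha$ is convex. For randomized algorithms, $\alpha$ is always convex.*

Thus a single randomized algorithm matches, at every error level, the best algorithm designed for that level alone. In restartable problems, brittleness is a consequence of determinism.

## 6 Applications

**Task systems and $k$-server.** Consider either of the following problems:

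- a metrical task system on any metric with $n\ge2$ states, with all tasks in $[0,1]^n$ allowed; put $K=2n-1$;
- $k$-server with $k\ge2$ on any finite metric with more than $k$ points, starting from distinct points; put $K=k$.

Each request comes with feasible states recommended by $d\le K$ predictors. The error $\eta_i$ is the cost of following predictor $i$, minus $\mathrm{OPT}$.

**Theorem 6.1** (Appendix D). *A profile $F$ is feasible for deterministic algorithms if and only if, for some probability vector $(w_0,\dots,w_d)$ with $w_0>0$,*
$$F(x)\ \ge\ F_w(x):=1+\min\Big\{\frac{K-1}{w_0},\ \min_{i\ge1:\,w_i>0}\frac{x_i}{w_i}\Big\}\qquad\text{for all }x.$$

With one predictor, the minimal feasible profiles are the constant $K$ and the ramps
$$\min\{1+sx,\ r\}\qquad\text{with } s>1\text{ and }(s-1)(r-K)=K-1 .$$
These problems are therefore brittle, and robustness $K+\epsilon$ requires slope exactly $1+(K-1)/\epsilon$. The weights recall the condition of Fiat et al. [16] for combining paging algorithms. The theorem shows that no curve of any other shape improves on this family.

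**Remark 6.1.** Fix $q>0$. The profile equal to $1+x$ on $[0,q)$ and to $K+q$ afterwards satisfies (3.1) and lies above $L$. By Theorem 6.1 it is nevertheless infeasible. Hence the local condition in Theorem 3.2 cannot be replaced by these two global tests.

**Repeated search.** Consider one-max search [15] played over many rounds, with rates in $[1,M]$. Taking logarithms to base $M$, we may regard the rates as numbers in $[0,1]$. A round opens with a prediction $\hat p$ of its maximum rate $p^*$. The trader accepts at most one rate, and receives $0$ if it accepts none.

The cost of a round is $p^*$ minus the rate received, and its error is $|p^*-\hat p|$. Costs and errors are summed, and the benchmark is the number of rounds. A ratio $y$ then means that the geometric mean of the usual performance ratios is $M^y$.

**Theorem 6.2** (Appendix D). *For deterministic repeated one-max search, $\alpha(b)=1/(2+b)$. Consequently, one deterministic algorithm has the curve*
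$$L(x)=\begin{cases}2\sqrt x-2x,&x\le1/4,\\ 1/2,&x\ge1/4,\end{cases}$$
*and no deterministic algorithm does better at any $x$.*

One-way trading is equivalent to randomized search [15]. Taking lost profit as the cost and optimal profit as the benchmark, Theorem 5.2 shows that repeated one-way trading also has a single optimal curve. The brittleness proved in [1] for one round thus disappears over many rounds.

## 7 Discussion

For restartable problems, the function $\alpha$ determines all feasible profiles, whether brittleness occurs, and whether any tradeoff exists. To understand such a problem it therefore suffices to prove tight linear guarantees.

The results have three limits. They concern asymptotic ratios, so they complement single-round results such as those of [1] and do not imply them. TANGENT is efficient only if its maximization step and the algorithms $A_\ell$ are. Finally, errors to which one request can contribute an unbounded amount, such as untruncated next-arrival errors in paging, fall outside the restartable class.

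The tangent law itself holds in all composable problems. It remains open which further constraints govern feasibility when the adversary can start afresh but the algorithm cannot.

## References

[1] S. Angelopoulos, C. Dürr, A. Elenter, Y. Lefki. Overcoming brittleness in Pareto-optimal learning-augmented algorithms. arXiv:2408.04122.

[2] A. Antoniadis, C. Coester, M. Eliáš, A. Polak, B. Simon. Online metric algorithms with untrusted predictions. *ACM Trans. Algorithms*, 2023.

[3] A. Antoniadis, C. Coester, M. Eliáš, A. Polak, B. Simon. Learning-augmented dynamic power management with multiple states via new ski rental bounds. *NeurIPS*, 2021.

[4] S. As Soulaimani, M. Quincampoix, S. Sorin. Repeated games and qualitative differential games: approachability and comparison of strategies. *SIAM J. Control Optim.*, 2009.

[5] S. Ben-David, A. Borodin, R. Karp, G. Tardos, A. Wigderson. On the power of randomization in on-line algorithms. *Algorithmica*, 1994.

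[6] Z. Benomar, L. Croissant, V. Perchet, S. Angelopoulos. Pareto-optimality, smoothness, and stochasticity in learning-augmented one-max-search. arXiv:2502.05720.

[7] Z. Benomar, V. Perchet. On tradeoffs in learning-augmented algorithms. arXiv:2501.12770.

[8] M. Berg, J. Boyar, L. Favrholdt, K. Larsen. Complexity classes for online problems with and without predictions. arXiv:2406.18265.

[9] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 1956.

[10] A. Blum, C. Burch. On-line learning and the metrical task system problem. *Machine Learning*, 2000.

[11] A. Borodin, N. Linial, M. Saks. An optimal on-line algorithm for metrical task system. *J. ACM*, 1992.

[12] G. Christodoulou, V. Christoforidis, A. Sgouritsa, I. Vlachos. Learning-augmented coordination mechanisms. arXiv:2610.36508.

[13] C. Coester, E. Koutsoupias, M. Zbysiński. The $k$-server conjecture is true. arXiv:2609.15979.

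[14] M. Crandall, P.-L. Lions. Viscosity solutions of Hamilton–Jacobi equations. *Trans. AMS*, 1983.

[15] R. El-Yaniv, A. Fiat, R. Karp, G. Turpin. Optimal search and one-way trading online algorithms. *Algorithmica*, 2001.

[16] A. Fiat, R. Karp, M. Luby, L. McGeoch, D. Sleator, N. Young. Competitive paging algorithms. *J. Algorithms*, 1991.

[17] T.-F. Hou. Approachability in a two-person game. *Ann. Math. Statist.*, 1971.

[18] N. Krasovskii, A. Subbotin. *Game-Theoretical Control Problems*. Springer, 1988.

[19] S. Li, N. Christianson, T. Li. Prediction-specific design of learning-augmented algorithms. arXiv:2510.14887.

[20] T. Lykouris, S. Vassilvitskii. Competitive caching with machine learned advice. *J. ACM*, 2021.

[21] M. Manasse, L. McGeoch, D. Sleator. Competitive algorithms for server problems. *J. Algorithms*, 1990.

[22] M. Purohit, Z. Svitkina, R. Kumar. Improving online algorithms via ML predictions. *NeurIPS*, 2018.

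[23] D. Skachkov, D. Ponomaryov, Y. Dorn, A. Demin. Optimal consistency, robustness, and smoothness for learning-augmented caching. arXiv:2612.49603.

[24] X. Spinat. A necessary and sufficient condition for approachability. *Math. Oper. Res.*, 2002.

[25] A. Tarski. *A Decision Method for Elementary Algebra and Geometry*. 1951.

[26] Y. Velner. Robust multidimensional mean-payoff games are undecidable. *FoSSaCS*, 2015.

[27] Optimal consistency-robustness tradeoffs for the learning-augmented $k$-server problem. arXiv:2612.31462.

# Appendix

## A Details from Section 3

**Proof of Lemma 3.1.** Suppose that no algorithm has excess at most $C_\ell$ on all inputs. Then the open sets $\{A:e_\ell(A,\tau)>C_\ell+\gamma\}$, indexed by $\tau$ and $\gamma>0$, cover the class of algorithms. By compactness, there are a finite set $T$ of inputs and a single $\gamma>0$ such that every algorithm has excess above $C_\ell+\gamma$ on some member of $T$.

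Given $A$ and $\sigma$, take $A'$ from (C2), choose such a $\tau\in T$ for $A'$, and put $\sigma'=\sigma\oplus\tau$. By (C1) and (C2),
$$e_\ell(A,\sigma')\ge e_\ell(A,\sigma)+e_\ell(A',\tau)-C_\ell\ge e_\ell(A,\sigma)+\gamma .$$
This is the conclusion of part 2, with $N=D+\max_{\tau\in T}|z(\tau)|$. Iterating it shows that every algorithm has unbounded excess. Both parts follow.

If the conclusion of part 2 holds for $\ell$, it holds with $\gamma/2$ for every line whose coefficients are within $\gamma/(2N)$ of those of $\ell$. Hence the unattainable lines form an open set. ∎

**Proof of Theorem 3.1.** Let $\ell(u)=a+b\cdot u$ be a tangent of $R_A$ at $x$, and suppose that it is unattainable. Take $\gamma$ and $N$ from Lemma 3.1. Choose inputs $\sigma_n$ with
$$V_n:=\mathrm{OPT}(\sigma_n)\to\infty,\qquad \limsup\eta(\sigma_n)/V_n\le x,\qquad A(\sigma_n)/V_n\to\ell(x).$$

Fix $0<\theta<1/(2N)$. Starting from $\sigma_n$, apply part 2 of the lemma $\lfloor\theta V_n\rfloor$ times, and call the result $\sigma_n'$. Along a subsequence,
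$$\frac{z(\sigma_n')-z(\sigma_n)}{V_n}\to(s,h),\qquad |s|+|h|\le\theta N<\tfrac12 .$$
Put $u=(x+h)/(1+s)$. Then $\mathrm{OPT}(\sigma'_n)\to\infty$ and $\limsup\eta(\sigma_n')/\mathrm{OPT}(\sigma_n')\le u$. In particular, $u\ge0$. The growth of the excess gives
$$\liminf\frac{A(\sigma_n')}{V_n}\ge\ell(x)+as+b\cdot h+\gamma\theta=(1+s)\ell(u)+\gamma\theta .$$
Thus $R_A(u)\ge\ell(u)+2\gamma\theta/3$, while $|u-x|=O(\theta)$. For small $\theta$ this contradicts the definition of a tangent. ∎

**Proof of Corollary 3.1.** Let $G\le F$ be safe. If all coordinates of $b$ are positive, then $G(x)-b\cdot x$ attains its maximum, by boundedness and upper semicontinuity. This maximum is the intercept of a tangent of slope $b$, which proves (3.1) for such $b$. The remaining $b$ follow from
$$\alpha(b)=\lim_{\epsilon\downarrow0}\alpha(b+\epsilon\mathbf 1), \tag{A.1}$$
which holds because $\alpha$ is nonincreasing and lower semicontinuous.

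Conversely, a tangent of a concave profile lies above it everywhere. Under (3.1) it is therefore attainable. So the profile is safe, and hence feasible. ∎

## B Details from Section 4

**Proof of Theorem 4.1.** Write $A$ for TANGENT. Let $r=\sup G$, $\lambda_j=j^{-3/2}$, $x_j=H_j/V_j$ and $w_j=V_ju_j-H_j$. Let $\Phi_j$ be the maximum in step 1. It is attained because $G$ is bounded and upper semicontinuous.

Consider an input $\sigma$ that ends in block $n$. We apply the updates to this block even if it is incomplete, which defines the quantities with index $n+1$. All estimates below are uniform in $\sigma$.

*The lines are attainable.* Optimality of $u_j$ gives, for all $u\geq 0$,
$$G(u)\le G(u_j)+b_j\cdot(u-u_j)+\lambda_jV_j\|u-u_j\|^2 .$$
So $\ell_j$ is a tangent of $G$, and is attainable. In particular $b_j\ge0$ and $a_j\ge\alpha(b_j)\ge0$. It follows that
$$u_j\ge x_j,\qquad a_j\le r,\qquad b_j\cdot u_j\le r. \tag{B.1}$$
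Comparing $u_j$ with the candidate $x_j$ gives $\Phi_j\ge0$, and hence $\lambda_j\|w_j\|^2\le rV_j$.

*Sizes.* By (C1) and (R1), a block overshoots its stopping threshold by at most $2D$. Thus $v_j+|h_j|=O(j)$ for every block, and $v_j+|h_j|\ge j$ for every complete block. Hence $V_j+|H_j|=\Theta(j^2)$.

Since $H$ changes only in regular blocks, $|H_j|\le j^{1/8}V_j+O(j)$. Therefore
$$V_j=\Omega(j^{15/8}),\qquad V_j=O(j^2),\qquad |x_j|=O(j^{1/8}). \tag{B.2}$$
The bound on $w_j$ now yields
$$\|b_j\|\le2\sqrt{r\lambda_jV_j}=O(j^{1/4}),\qquad \|u_j-x_j\|\le\sqrt{\frac r{\lambda_jV_j}}=O(j^{-3/16}). \tag{B.3}$$

*Growth of the potential.* Use $u_j$ as a candidate in block $j+1$. Since $\lambda_{j+1}\le\lambda_j$,
$$\begin{aligned}
\Phi_{j+1}&\ge(V_j+v_j)G(u_j)-\lambda_j\|w_j+v_ju_j-h_j\|^2\\
&=\Phi_j+a_jv_j+b_j\cdot h_j-\lambda_j\|v_ju_j-h_j\|^2\\
&\ge\Phi_j+a_jv_j+b_j\cdot h_j-O(j^{3/4}).
\end{aligned} \tag{B.4}$$
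The last step uses $\|v_ju_j-h_j\|=O(j^{9/8})$.

*Cost of a block.* By Lemma 3.1, (B.1) and (B.3), a regular block costs at most $a_jv_j+b_j\cdot h_j+O(j^{1/4})$, including the restart.

Now let block $j$ be saturated. For $i<j$, every coordinate of $h_i$ is at least $j^{-1/16}|h_i|/(d+1)$. Since $|H_j|>j^{1/8}V_j$, every coordinate of $x_j$ is at least $j^{1/16}/(d+1)$. By (B.1),
$$|b_j|\le r(d+1)j^{-1/16}.$$
Lower semicontinuity of $\alpha$ at zero gives $a_j\ge\alpha(b_j)\ge r^*-\epsilon_j$, for a nonincreasing sequence $\epsilon_j\to0$ independent of the input. So the block costs at most $r^*v_j+O(1)\le a_jv_j+\epsilon_jv_j+O(1)$.

*Summation.* By (R2) and (B.4),
$$A(\sigma)\le\Phi_{n+1}+\sum_{j\le n}\epsilon_jv_j+O(n^{7/4}).$$
Splitting the sum at $\sqrt n$ bounds it by $O(n)+\epsilon_{\lceil\sqrt n\rceil}V_{n+1}$. Also $\Phi_{n+1}\le V_{n+1}G(u_{n+1})$, and (C1) gives $V_{n+1}=\mathrm{OPT}(\sigma)+O(n)$. By (B.2), as $n\to\infty$,
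$$A(\sigma)\le\big(G(u_{n+1})+o(1)\big)\mathrm{OPT}(\sigma). \tag{B.5}$$
The cost is bounded when $n$ is bounded. Hence $r(A)\le r$.

Finally, (C1) and the same split at $\sqrt n$ give
$$H_{n+1}\le\eta(\sigma)+\big(n^{-1/32}|\eta(\sigma)|+O(n)\big)\mathbf 1 .$$
Consider inputs with $\mathrm{OPT}\to\infty$ and $\limsup\eta/\mathrm{OPT}\le x$. Then $n\to\infty$, and (B.2) and (B.3) give $\limsup u_{n+1}\le x$. Since $G$ is nondecreasing and upper semicontinuous, (B.5) yields $R_A(x)\le G(x)$. ∎

**Proof of Theorem 4.2.** Sufficiency follows from Theorem 3.2. For necessity, let $G$ be a safe profile below the step profile $F$, and put $r=\sup G$.

Let $u>0$ and $b>r/u$. The function $G(x)-bx$ attains its maximum on $[u,\infty)$. A maximizer $x>u$ would give a tangent with negative intercept, which is unattainable. Thus $G(x)-G(u)\le b(x-u)$ for all $x\ge u$. It follows that $G$ is Lipschitz on every interval $[u,\infty)$ with $u>0$.

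In particular, $G(q_{i+1})\le t_i$ for $i<l$. So any nondecreasing function that agrees with $G$ at $q_2,\dots,q_l$ and is at most $r$ lies below $F$.

We build such a function $P$ interval by interval. On each interval, its tangents at interior points will be attainable. At each finite endpoint $q>0$ we will have
$$P(q)=G(q),\qquad P(x)\ge G(x)-o(|x-q|). \tag{B.6}$$
Every tangent of $P$ at a junction is then a tangent of $G$, and so is attainable as well.

*The initial interval.* Choose a point $p\in(0,q_2)$ at which $G$ is differentiable. On $[0,p]$, let $P$ be the tangent of $G$ at $p$. Tangents of $P$ at zero have the same intercept and at least the same slope, so they are attainable. The points $q_2,\dots,q_l$ divide $[p,\infty)$ into $l-1$ bounded intervals and one unbounded interval.

*A bounded interval $[u,v]$.* Let $m(u,v)$ and $M(u,v)$ be the essential infimum and supremum of $G'$ on the interval, abbreviated $m$ and $M$. Call $w\in(u,v)$ a *break* if $M(u,w)\le m(w,v)$.

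If there is no break, use the *tent*
$$P(x)=\min\{G(u)+M(x-u),\ G(v)+m(x-v)\}\ \ge\ G(x).$$
If $m=M$, then $P=G$. Otherwise, let $m<b<M$. A continuous function with no interior local maximum decreases up to its minimizer and increases afterwards. For $G(x)-bx$, this would produce a break or contradict $m<b<M$. Hence $G$ has a tangent of slope $b$ inside the interval, and
$$\max_{[u,v]}\,(P(x)-bx)\ge\alpha(b).$$
By closedness, this also holds for $b=m$ and $b=M$. As $P$ is concave, all its interior tangents are attainable.

If there are breaks, let $w_1$ and $w_2$ be their infimum and supremum. Define
$$\ell_1(x)=G(w_1)+m(x-w_1),\qquad \ell_2(x)=G(w_2)+M(x-w_2).$$
Put $P=\max\{\ell_1,\ell_2\}$ on $[w_1,w_2]$. This agrees with $G$ at $w_1$ and $w_2$. There are two cases on the left.

- *Case $w_1>u$.* Then $w_1$ is a break, since the breaks form a closed subset of $(u,v)$. In particular, $m(u,w_1)=m$. The interval $[u,w_1]$ has no break, since such a point would be a smaller break of $[u,v]$. We use the tent on $[u,w_1]$. Its last piece is $\ell_1$, which is therefore attainable.
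- *Case $w_1=u$.* Take breaks $w\downarrow u$. Almost everywhere on $(u,w)$ we have $m\le G'\le m(w,v)$, and $m(w,v)\to m$. Thus $G$ has right derivative $m$ at $u$, which gives (B.6). Moreover, $\ell_1$ is a limit of tangents of $G$, so it is attainable.

The right side is symmetric. Near each point of $[w_1,w_2]\cap(u,v)$ we have $P=\max\{\ell_1,\ell_2\}$, whose only possible tangents are $\ell_1$ and $\ell_2$. In all, $P$ has at most four pieces on $[u,v]$.

*The unbounded interval $[u,\infty)$.* Let $M$ be the essential supremum of $G'$, and use
$$P(x)=\min\{G(u)+M(x-u),\ r\}\ge G(x).$$
For $0<b<M$, the function $G(x)-bx$ increases somewhere and tends to $-\infty$. It therefore has an interior local maximum, and the argument for the tent applies.

The total number of pieces is at most $1+4(l-1)+2<4l$. ∎

**Proof of Corollary 4.1.** Fix $a$ and $b\ge0$, and give each transition the weight $\text{cost}-a\,\Delta\mathrm{OPT}-b\,\Delta\eta$. We claim that $a+bx$ is attainable if and only if there are a set $S$ of states, containing the initial state, and a function $\phi:S\to\mathbb R$ with the following property. For every $s\in S$ and every request, some answer leads to a state $s'\in S$ with
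$$\text{weight}+\phi(s')\le\phi(s).$$

Such a potential gives an algorithm of bounded excess. Conversely, let $\phi(s)\ge0$ be the infimum, over algorithms started at $s$, of the supremum of the total weight over finite inputs. Let $S$ be the set where $\phi$ is finite. Considering the first answer to each request gives the required inequality.

Attainability is thus expressed by a computable first-order formula over the reals. A continuous piecewise linear profile is safe exactly when the lines of its pieces, and the fans of lines at its concave corners, are attainable. By Theorem 4.2, feasibility is a first-order sentence. Such sentences are decidable [25]. ∎

## C Details from Section 5

**Proof of Lemma 5.1.** Let $c>c(A)$. Restart $A$ whenever the current block has $|\eta|\ge2D$. Each block has error at most $4D$, and so costs at most $c\,\mathrm{OPT}(\tau_j)+O(1)$. If there are $n$ blocks, (C1) gives $|\eta(\sigma)|\ge D(n-1)$. The total cost is therefore at most $c\,\mathrm{OPT}(\sigma)+O(|\eta(\sigma)|+1)$. Hence $c\ge c^*$.

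For the second claim, end block $j$ when its optimum reaches $j$. Begin the block with the algorithm of the line with slope $j^{1/4}\mathbf 1$ and intercept $\alpha(j^{1/4}\mathbf 1)$. Switch to a fresh copy of $A_*$ as soon as the error of the block exceeds $j^{1/4}$ in norm. The block costs at most $r^*\mathrm{OPT}(\tau_j)+O(\sqrt j)$. Over $n$ blocks the overhead is $O(n^{3/2})$, while $\mathrm{OPT}(\sigma)=\Theta(n^2)$ for large $n$. So the robustness is $r^*$.

If $|\eta(\sigma)|\le E$, every contiguous part of $\sigma$ has error at most $E+2D$. No switch then occurs in a block with $j>(E+2D)^4$. Such a block costs at most $\alpha(j^{1/4}\mathbf 1)\mathrm{OPT}(\tau_j)+O(\sqrt j)$. Since $\alpha(j^{1/4}\mathbf 1)\to c^*$, the consistency is $c^*$. ∎

**Proof of Theorem 5.1.** For part 1, suppose that $r(A)=r^*$ and $R_A(x)<r^*$. By upper semicontinuity, $R_A(x')\le r^*-\gamma$ for some $x'>x$ and $\gamma>0$. The profile $R_A$ is safe, hence feasible, so (3.1) gives
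$$\alpha(b)\le\max\{r^*-\gamma,\ r^*-bx'\}.$$
Letting $b\downarrow0$, we obtain $\kappa\ge x'>x$.

We prove parts 2 and 3 together. Assume that $r>r^*$, or that $r=r^*$ and $\kappa>0$. Since $\alpha$ is nonincreasing, $(r-\alpha(b))/b$ is bounded away from zero on every interval $(0,B]$. Thus
$$x_b=\min\Big\{b^{-2},\ \inf_{0<b'\le b}\frac{r-\alpha(b')}{b'}\Big\}$$
is positive and nonincreasing in $b>0$. Define
$$F(x)=\min\Big\{r,\ \inf_{B>0}\Big(\alpha(B)+\frac1B+\frac{rx}{x_B}\Big)\Big\}.$$
This is a concave profile with $F(0)=c^*$.

We claim that $F(x_b)\ge\alpha(b)+bx_b$ for every $b>0$. The right side is at most $r$, by the choice of $x_b$. For $B\ge b$, the term indexed by $B$ is at least $r$ at $x=x_b$. For $B<b$, it is at least $\alpha(b)+1/b\ge\alpha(b)+bx_b$. This proves the claim.

Hence (3.1) holds for $b>0$, and by (A.1) also for $b=0$. By Corollary 3.1, some algorithm $A$ respects $F$. It has $r(A)\le r$ and $c^*\le c(A)\le R_A(0)\le c^*$. Monotonicity and upper semicontinuity give $R_A(x)\to c^*$ as $x\to0$. ∎

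**Proof of Theorem 5.2.** Every attainable line satisfies $R_{A_\ell}\le\ell$, so $\inf_AR_A\le L$.

Conversely, suppose that $R_A(x)<\infty$. For small $\epsilon$, the curve is bounded on the box $[x,x+2\epsilon\mathbf 1]$. For large $\Lambda$, the function $R_A(u)-\Lambda\|u-x-\epsilon\mathbf 1\|^2$ attains its maximum over the box at an interior point $u$. The curve has a tangent there, which is attainable by Theorem 3.1. Therefore
$$R_A(x+2\epsilon\mathbf 1)\ge R_A(u)\ge L(u)\ge L(x).$$
Letting $\epsilon\to0$ gives $R_A(x)\ge L(x)$.

The function $L$ is a concave profile. By the Fenchel–Moreau theorem,
$$\bar\alpha(b)=\sup_{x\ge0}\big(L(x)-b\cdot x\big)$$
is the largest lower semicontinuous convex function below $\alpha$. (Vectors $x$ with a negative coordinate do not contribute to the biconjugate, because $\alpha$ is bounded.) By Corollary 3.1, $L$ is feasible if and only if $\alpha\le\bar\alpha$. Since $\alpha$ is lower semicontinuous, this holds exactly when $\alpha$ is convex.

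Finally, a randomized algorithm can choose between two algorithms by an initial coin toss. Its attainable lines therefore form a convex set. ∎

## D Details from Section 6

**Proof of Theorem 6.1.** We use two known results. Every $n$-state metrical task system has a deterministic $(2n-1)$-competitive algorithm [11]. The work function algorithm is $k$-competitive for $k$-server on every metric [13]. Thus $\alpha\le K$. Following predictor $i$ shows that $\alpha(b)\le1$ whenever $b_i\ge1$.

We first prove that
$$\alpha(b)=K\qquad\text{if } b_i<1\text{ for all }i. \tag{D.1}$$
We use the classical averaging adversary [21]. Fix an algorithm $A$ and $\epsilon>0$. The adversary maintains $K$ schedules whose total cost is at most $(1+\epsilon)A(\sigma)+O(1)$, while $A(\sigma)\to\infty$.

- *For $k$-server,* we may assume that $A$ is lazy. Restrict attention to the initial points and one further point, and always request the point that $A$ leaves uncovered. Each of the $k$ schedules leaves a different one of the remaining points uncovered. When $A$ moves a server from $s'$ to $s$, the next request is $s'$. The one schedule that misses $s'$ moves a server from $s$ to $s'$, at the same cost.
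- *For task systems,* keep one schedule at the current state $s$ of $A$, and two at every other state. Issue a task that charges $\delta$ at $s$ and zero elsewhere, where $\delta\in(0,1]$ is at most $\epsilon$ times the smallest distance. If $A$ stays, it pays $\delta$, as do the schedules in total. If it moves to $s'$, one schedule moves from $s'$ to $s$ at the next step. The schedules then pay at most $1+\epsilon$ times the cost of $A$.

In both cases, the states of the schedules at each step are determined before $A$ answers. So $d$ of them can be announced as the predictions. Every other schedule costs at least $\mathrm{OPT}$, and hence
$$K\,\mathrm{OPT}(\sigma)+|\eta(\sigma)|\le(1+\epsilon)A(\sigma)+O(1).$$
If $\theta=\max\{a/K,b_1,\dots,b_d\}<1$, the excess of $A$ is at least $(1-\theta(1+\epsilon))A(\sigma)-O(1)$. This is unbounded for small $\epsilon$, which proves (D.1).

*Sufficiency.* The profile $F_w$ is concave, so we check (3.1). If some $b_i\ge1$, take $x=0$. Otherwise, put $S=(K-1)/w_0$ and take $x=S(w_1,\dots,w_d)$. Then
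$$F_w(x)-b\cdot x\ge1+S-S(1-w_0)=K .$$

*Necessity.* Let $A$ respect $F$, and put $G=R_A$. By (3.1) and (D.1), for each $\beta\in[1/2,1)$ some point $x$ has $G(x)\ge K+\beta|x|$. These points lie in a bounded set. Letting $\beta\uparrow1$ and using upper semicontinuity, we find $y$ with $G(y)\ge K+|y|$.

Next, we claim that
$$G(ty)\ge tG(y)+1-t\qquad\text{for }0\le t\le1. \tag{D.2}$$
For $t=0$ this holds because $A\ge\mathrm{OPT}$. For $t>0$, take inputs $\sigma_n$ that attain $G(y)$. Append to each an input $\tau_n$ with
$$\mathrm{OPT}(\tau_n)=(1/t-1)\mathrm{OPT}(\sigma_n)+O(1),$$
on which all predictors follow an optimal schedule. The relative error of $\sigma_n\tau_n$ is asymptotically at most $ty$. By (C2), its cost is at least $A(\sigma_n)+\mathrm{OPT}(\tau_n)-D$. This proves (D.2).

Put $S=K-1+|y|$, $w_0=(K-1)/S$ and $w_i=y_i/S$. Given $x$, let $t=\min\{1,\min_{i:y_i>0}x_i/y_i\}$. Then $x\ge ty$, so
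$$F(x)\ge G(ty)\ge1+tS=F_w(x).\qquad∎$$

**Proof of Theorem 6.2.** A request either opens a round or offers a rate. Rates before the first opening are ignored, and an empty round has $p^*=0$. A cut or a concatenation affects at most one round, whose cost and error lie in $[0,1]$. So the problem is restartable. Fix $b\ge0$ and let $a=1/(2+b)$.

For the upper bound, accept the first rate $s$ with $s\ge a+b|s-\hat p|$. If no rate is accepted, the cost is $p^*\le a+b|p^*-\hat p|$. If $s$ is accepted, suppose that $p^*-s>a+b|p^*-\hat p|$. Adding the two inequalities gives
$$p^*>2a+b(p^*-s)\ge(2+b)a=1,$$
which is impossible. So every round costs at most $a$ plus $b$ times its error.

For the lower bound, predict $\hat p=1$ and offer the rate $1-a$. If it is accepted, offer the rate $1$; the cost is $a$ and the error is zero. Otherwise, end the round; the cost is $1-a=a+ba$ and the error is $a$. In both cases the cost equals $a$ plus $b$ times the error. Repeating this round shows that $\alpha(b)\ge a$.

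The function $1/(2+b)$ is convex, so Theorem 5.2 applies. Minimizing $1/(2+b)+bx$ over $b\ge0$ gives the stated curve. ∎
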